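# Exact One-Pass Interpolation for Joint Frequency and Chirp-Rate Estimation: A Factor-$N$ Penalty for Bounded Formulas and the Invertible Large-$N$ Stencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency of a tone can be recovered exactly from two DTFT samples, by a formula whose variance at zero residual is close to the Cramér–Rao bound (CRB). We ask whether a linear chirp admits such a formula. For $N$ samples, consider any formula of bounded size applied to a bounded number of fixed linear statistics. The windows are arbitrary, and the formula may use nonsingular implicit equations and special functions defined by algebraic differential equations. If it is exact on an open set of noiseless chirps, then its first-order error involves only boundedly many samples. Its high-SNR mean-squared error therefore exceeds the CRB by a factor of at least order $N$, and this order is attained. For the large-$N$ Fresnel kernel, with unknown complex amplitude, we classify the stencils of dechirped DTFT values and consecutive frequency derivatives that have an explicit inverse in terms of elementary functions, the error function and its inverse. No finite number of DTFT values suffices. Three derivative samples suffice on a dense open set, and two suffice exactly when they are taken at distinct nodes an integer number of bins apart. Finally, one value and four derivatives invert this kernel over the whole residual cell. Started within that cell, two passes attain both CRBs uniformly as $N\rho\to\infty$ and $\rho/N^3\to0$, where $\rho$ is the SNR.

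## I. Introduction

Two-stage estimators of frequency and chirp rate, used in radar, sonar and burst communications, locate a peak on a grid and then compute the residual offsets from a few spectral samples. Ideally the second stage inverts the spectral kernel, so that one pass returns the noiseless residual wherever it lies in the cell.

For a single tone this is classical. Quinn's interpolator [1] inverts the large-$N$ kernel. The two-sample formula of Bertocco, Offelli and Petri [2] is exact at every length. With the half-bin samples of Aboutanios and Mulgrew [3], the variance at zero residual is asymptotically $\pi^4/96$ times the CRB.

For the joint problem, Wei *et al.* [4] alternate two three-sample updates. Their frequency update inverts the large-$N$ kernel. They observe that their parabolic chirp-rate update does not, and their efficiency analysis assumes a numerically checked contraction of the iteration. This raises the question studied here: does some other formula, on some other set of samples, invert the chirp kernel?

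The known direct methods each give something up. Phase regression [5] is exact and efficient at high SNR, but applies a nonlinearity to all $N$ samples. Gaussian-window formulas [6] are exact only for an untruncated window, and the Fresnel analysis of [7] is approximate. Reassignment [8] and Betser's distribution derivative method [9], recently compared with the CRB by simulation in [10], rest on identities that are exact in continuous time. Recent work on fixed linear statistics of a tone [11] concerns information and identifiability, not the complexity of the inverse. We know of no earlier impossibility theorem or classification for chirp interpolators.

The closest mathematical result is that of Fuchs, Mantova and Zannier [12]. They bound the number of terms of a polynomial satisfying one monic equation with sparse coefficients, and discuss a nonstandard formulation like ours. We need joint independence of several sums and all their derivatives, which holds because the exponents lie on a parabola. Our leading-term argument adapts ideas of Ostrowski [13] and Kaplansky [14]. For the large-$N$ kernel we use the differential forms of Ax [15] and Rosenlicht [16], and a descent in the manner of Risch [17]. Jaoui and Kirby [18] prove related independence results for the error function.

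The contributions are as follows.

1. **Finite length.** An exact one-pass formula of bounded size loses a factor of order $N$ against the CRB at high SNR, whatever its windows (Theorem 1).
2. **Large-$N$ kernel.** With unknown amplitude and phase, we determine all finite stencils of DTFT values and consecutive frequency derivatives that have an explicit inverse (Theorem 2).
3. **An efficient stencil.** A five-sample instance of Betser's identity is nonsingular over the whole cell. Given a start in the cell, two passes are uniformly efficient for $N^{-1}\ll\rho\ll N^3$, with no contraction hypothesis (Theorem 3).

Section II gives the model and Section III the estimator. Section IV states the theorems, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Signal Model and Interpolation Formulas

### A. Signal Model

Let $N\ge3$ and $t_n=(n-\frac{N-1}2)/N$ for $0\le n<N$. We observe
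$$
x[n]=y(t_n)+w[n],\qquad y(t)=a\,e^{j2\pi(\nu t+\mu t^2/2)},\tag{1}
$$
where $a\ne0$ is complex and $w$ is circular white Gaussian noise of variance $\sigma^2$. Put $\rho=|a|^2/\sigma^2$. The centered frequency $\nu$ and the chirp rate $\mu$ are in the cell units of [4], so the residual cell is $[-\frac12,\frac12]^2$. The bounds are [4], [19]
$$
\mathrm{CRB}_\nu=\frac{3N}{2\pi^2\rho(N^2-1)},\qquad
\mathrm{CRB}_\mu=\frac{90N^3}{\pi^2\rho(N^2-1)(N^2-4)}.\tag{2}
$$
For $\theta\in\{\nu,\mu\}$, write $\eta_\theta=\mathbb E(\hat\theta-\theta)^2/\mathrm{CRB}_\theta$.

### B. Formulas at Finite Length

A *formula of size $S$* uses at most $S$ statistics $Y_k=\sum_n g_k[n]x[n]$, with arbitrary fixed complex windows $g_k$. It consists of at most $S$ equations in equally many unknowns $v_1,v_2,\dots$. Each equation has one of two forms:

- a polynomial equation of degree at most $S$ in $Y,\bar Y,v$;
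- $v_i=\varphi(v_k)$, where $\varphi(u)$ is holomorphic and satisfies $Q\varphi^{(r)}=P$. Here $1\le r\le S$, the polynomials $P,Q$ in $u,\varphi,\dots,\varphi^{(r-1)}$ have degree at most $S$, and $Q$ does not vanish along $\varphi$.

Windows, coefficients and functions may all depend on $N$. Explicit formulas are triangular systems of this kind. Away from singular points, the class includes moduli, arguments, elementary functions, and Fresnel, Bessel and elliptic functions, together with their inverses.

Fix $a$ and an open disc $U$ in the $(\nu,\mu)$ plane. The formula is *exact for $\theta$ on $U$* if, for noiseless data, it has a real-analytic solution $v$ on $U$ with $v_1=\theta$ and with invertible Jacobian in $v$. The implicit function theorem then defines $\hat\theta=\operatorname{Re}v_1$ near each noiseless record, and
$$
\hat\theta-\theta=\operatorname{Re}\sum_n\beta_nw[n]+O(\|w\|^2),\tag{3}
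$$
where the $\beta_n$ are functions on $U$.

### C. Stencils for the Large-$N$ Kernel

A *stencil* consists of distinct nodes $(\nu_k,\mu_k)\in\mathbb R^2$, $1\le k\le K$, with multiplicities $m_k\ge1$. With $\chi_k(t)=e^{-j2\pi(\nu_kt+\mu_kt^2/2)}$, its samples are
$$
Y_{k,r}=\int_{-1/2}^{1/2}t^r\chi_k(t)y(t)\,dt,\qquad 0\le r<m_k.\tag{4}
$$
Thus $Y_{k,0}$ is the limit of a normalized dechirped DTFT value, and $Y_{k,r}$ is proportional to its $r$th frequency derivative. The number of *derivative samples* is $M=\sum_k(m_k-1)$.

An *explicit expression* is obtained from the samples and complex constants by finitely many of the following operations: arithmetic, conjugation, taking a root of a polynomial, $\exp$, $\log$, $\operatorname{erf}$ and $\operatorname{erf}^{-1}$. All intermediate values must be real-analytic on the parameter set considered. Complex arguments are allowed, so Fresnel integrals are included.

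## III. Proposed Estimator

If $g(\pm\frac12)=0$, integration by parts gives the identity behind [9]:
$$
-\int g'y=j2\pi\Big(\nu\int gy+\mu\int tgy\Big).\tag{5}
$$
We choose $g=\frac14-t^2$ and $g=t(\frac14-t^2)$. Their derivatives are proportional to $t$ and $t^2-\frac1{12}$, the weights of the efficient scores for $\nu$ and $\mu$.

**Algorithm 1 (one pass from a trial point $(\nu_0,\mu_0)$).**

1. Compute $Z_r=N^{-1}\sum_n t_n^r\,x[n]\,e^{-j2\pi(\nu_0t_n+\mu_0t_n^2/2)}$ for $0\le r\le4$.
2. Put $G_r=Z_r/4-Z_{r+2}$ and solve
$$
\begin{bmatrix}G_0&G_1\\G_1&G_2\end{bmatrix}\hat\delta
=\frac1{j2\pi}\begin{bmatrix}2Z_1\\3Z_2-Z_0/4\end{bmatrix}.\tag{6}
$$
3. Add $\operatorname{Re}\hat\delta$, clipped to $[-1,1]^2$, to the trial point. If the matrix is singular, leave the point unchanged.

## IV. Theoretical Analysis

### A. The Cost of Exactness at Finite Length

**Theorem 1 (Factor-$N$ penalty).** *For every $S$ there is a constant $C(S)$ with the following property. Let $N\ge3$, and let a formula of size $S$ be exact for $\theta\in\{\nu,\mu\}$ on a disc $U$. Then all but at most $C(S)$ of the coefficients $\beta_n$ in (3) vanish identically on $U$. At every point of $U$, any estimator that agrees with the formula near the noiseless record satisfies*
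$$
\liminf_{\sigma\to0}\eta_\theta\ \ge\ \frac{N}{12\,C(S)}.\tag{7}
$$

*Proof:* See Appendix A.

*Remark 1 (Scope).* The disc may shrink with $N$, and the formula may depend on $a$. Windows selected by a coarse grid search are covered wherever the selection is locally constant. Windows recomputed from a fine estimate are not covered. The proof gives no numerical value for $C(S)$, so (7) describes growth in $N$ and gives no figure at a particular length.

### B. Invertible Stencils

**Theorem 2 (Classification).** *Consider the samples (4), with $a,\nu,\mu$ unknown.*

*(i) Suppose that $M\ge3$, or that $M=2$ and the derivative samples are at two distinct nodes whose frequencies differ by an integer. Then $\nu$ and $\mu$ are ratios of quadratic forms in the samples and their conjugates, on a dense open set of parameters.*

*(ii) For every other stencil, no explicit expression equals a nonconstant rational function of $(\nu,\mu)$ on any nonempty open set of parameters $(a,\nu,\mu)$.*

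*Proof:* See Appendix B.

The formula in (i) is an instance of (5). So whenever a stencil has any explicit inverse, the distribution derivative method already supplies a rational one.

*Remark 2 (Chirp-rate axis).* Part (ii) also holds for $\mu$ when $M=0$, all nodes have the same frequency, and $\nu$ is known to equal it. This is the chirp-rate step of [4] with the frequency error removed. The proof is at the end of Appendix B.

### C. Cell-Uniform Efficiency

**Theorem 3 (Two passes).** *Let $\mathcal D=[-0.6,0.6]^2$.*

*(i) For the noiseless large-$N$ kernel and every residual $\delta=(\nu-\nu_0,\mu-\mu_0)\in\mathcal D$, the matrix in (6) is invertible and $\hat\delta=\delta$.*

*(ii) In model (1), let $N\rho\ge1$. Run two passes from a starting point, possibly data dependent, whose residual lies in $\mathcal D$ almost surely. Then, for an absolute constant $C_0$ and $\theta\in\{\nu,\mu\}$,*
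$$
\big|\sqrt{\eta_\theta}-1\big|\le C_0\Big[(N\rho)^{-1/2}+(\rho/N^3)^{1/2}\Big].\tag{8}
$$

*Proof:* See Appendix C.

*Remark 3 (Relation to Theorem 1).* At finite $N$, one pass has a noiseless error of $O(N^{-2})$ cells. By Theorem 1, a one-pass correction of bounded size that removed this error entirely would cost a factor of order $N$ at high SNR. Acquisition failures are outside the scope of (8).

## V. Examples

The values below are analytical; no simulations are reported.

*The tone.* Let $X_\pm=\sum_nx[n]e^{-j2\pi(k\pm1/2)n/N}$. For a noiseless tone at bin $k+\delta$, summing the geometric series gives
$$
e^{j2\pi\delta/N}=\frac{X_+-X_-}{X_+e^{-j\pi/N}-X_-e^{j\pi/N}}.
$$
The size of this formula does not depend on $N$, and its large-$N$ limit is the estimator of [3]. The analogue of Theorem 1 is therefore false for tones.

*Sharpness.* The phase of $x[N-1]\,\overline{x[0]}$ determines $\nu$ locally, with first-order variance ratio asymptotic to $N/6$. For odd $N$, the phase of $x[0]\,x[N-1]\,\overline{x[(N-1)/2]}^{\,2}$ determines $\mu$ locally, with ratio asymptotic to $2N/15$. The order in (7) cannot be increased.

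*Stencils.* The stencil of [4] has $M=0$. So does any finite set of dechirped, zero-padded FFT values under a cosine-sum window, because these are linear combinations of values $Y_{k,0}$. None of them has an explicit large-$N$ inverse. Neither does a value together with its first two derivatives. The two half-bin values with their first derivatives do have one, obtained from (5) with $g=\cos\pi t$.

*Cost.* Two passes of Algorithm 1 use ten inner products of length $N$. The four iterations of [4] use twenty-four.

## VI. Conclusion

For a sampled chirp, a one-pass formula of bounded size cannot be both exact and within a constant factor of the CRB at high SNR. For the large-$N$ kernel, explicit invertibility is decided by the derivative samples alone, and a five-sample stencil gives asymptotic efficiency over the cell in two passes. The growth of $C(S)$ remains open. An upper bound on it would quantify how many nonlinear operations an exact and efficient estimator needs.

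## Appendix A: Proof of Theorem 1

The proof passes to a limit of hypothetical counterexamples and shows that, in this limit, statistics with unbounded support satisfy no algebraic relation. The quadratic phase enters through the following lemma.

### A. Sequences on Parabolas

Let $\mathbf R$ be an ordered field containing $\mathbb R$, and order $\mathbf R^2$ lexicographically. An element of $\mathbf R$ is *finite* if its absolute value is bounded by an integer. It is then infinitesimally close to a real number, its *standard part*. Two nonzero elements have the same *magnitude* if both of their ratios are finite. Elements of distinct magnitudes are linearly independent over $\mathbb Q$.

**Lemma 1.** *Let $\xi_1<\xi_2<\cdots$ lie on finitely many parabolas $y=\pm x^2+bx+c$ in $\mathbf R^2$. Let $\mathcal E\subset\mathbf R^2$ be a finite set and $D$ an integer. Then infinitely many $\xi_l$ are not the sum of an element of $\mathcal E$ and at most $D$ earlier terms, with repetitions allowed.*

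*Proof:* Suppose otherwise. After enlarging $\mathcal E$, we may discard initial terms and apply invertible affine maps that preserve the order and the form of the parabolas. So assume that every term has such a representation, and that every parabola contains infinitely many terms.

By induction, the abscissae $x_l$ lie in the $\mathbb Q$-span of the abscissae of $\mathcal E$. Their differences therefore have finitely many magnitudes. The $x_l$ are not eventually constant, and the largest magnitude of $x_l-x_{l'}$ for $l,l'\ge L$ stabilizes as $L$ grows. Discard initial terms, translate, and rescale by $(x,y)\mapsto(x/h,y/h^2)$, with $h>0$ of that magnitude. All $x_l$ are now finite. Their standard parts are nondecreasing and approach a limit $X_\infty\le\infty$ without reaching it.

Shear so that the largest coefficient $b$ is zero, and call a parabola *near* if its $b$ is finite. Parabolas of the same sign differ by a unique translation. Write $\Pi'\prec\Pi$ if $\Pi=\Pi'+e$ with $e>0$, and choose $\Pi$ minimal among the near parabolas.

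Pass to a subsequence of the terms $\xi\in\Pi$, and absorb constant summands into $e$. We obtain
$$
\xi=e+\zeta_1+\dots+\zeta_r,\tag{9}
$$
where $e$ and $r\ge1$ are fixed. Each $\zeta_s<\xi$ stays on a fixed parabola $\Pi_s$, and its index tends to infinity. Let $X,X_s$ be the standard parts of the abscissae. Then $X=\text{const}+\sum_sX_s$ and $X_s\le X$, and all of them tend to $X_\infty$.

If $r=1$, then $\Pi$ and $\Pi_1+e$ share infinitely many points and hence coincide. The vector $e$ is positive and has finite abscissa. Thus $\Pi_1$ is near and $\Pi_1\prec\Pi$, a contradiction.

If $r\ge2$ and $X_\infty<\infty$, then
$$
X_\infty-X=\sum_s(X_\infty-X_s)\ge2(X_\infty-X)>0,
$$
which is impossible.

Finally, let $r\ge2$ and $X_\infty=\infty$. Subtract the first instance of (9) from a late one and compare ordinates. All terms are finite, except possibly the terms $b_s\Delta x_s$, where $b_s\le0$ and $\Delta x_s\ge1$. These cannot cancel one another, so every $b_s$ is finite. Taking standard parts gives $X^2\le\sum_sX_s^2+O(X)$. Since also $X^2=(\sum_sX_s)^2+O(X)$, we get $\sum_{s\ne s'}X_sX_{s'}=O(X)$. But the largest $X_s$ is at least $X/r-O(1)$, and the others tend to infinity. This is again a contradiction. ∎

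### B. Independence of Linear Statistics

Fix lengths $N_i$ and a nonprincipal ultrafilter on the indices $i$. In an ultraproduct, sequences are identified when they agree for almost all $i$, that is, on a set in the ultrafilter. We use the following objects:

- $\mathbf R$ and $\mathbf C$, the ultrapowers of $\mathbb R$ and $\mathbb C$;
- $\mathcal W$, the ultraproduct of the window spaces $\mathbb C^{N_i}$, and its subspace $\mathcal W_0$ of windows with boundedly many nonzero entries;
- $\mathcal A$, the ultrapower of the ring of finite sums $\sum_pc_pe^{j2\pi(p_1\nu+p_2\mu/2)}$, and its subring $\mathcal A_0$ of sums with boundedly many terms.

For $f\in\mathcal A$, let $\operatorname{val}f\in\mathbf R^2$ be its least exponent $p$, with $\operatorname{val}0=\infty$. The corresponding term is the *leading term*, and $\operatorname{val}(ff')=\operatorname{val}f+\operatorname{val}f'$. For $g\in\mathcal W$, put
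$$
F_g^\pm=\sum_ng[n]\,e^{\pm j2\pi(\nu t_n+\mu t_n^2/2)}\in\mathcal A.
$$
Its exponents have the form $\pm(t,t^2)$.

**Lemma 2.** *Let $(g_k)$ and $(h_k)$ be finite lists, each $\mathbf C$-linearly independent modulo $\mathcal W_0$. Then the $F^+_{g_k}$ and $F^-_{h_k}$ are jointly algebraically independent over $\mathcal A_0$.*

*Proof:* *Step 1: choice of basis.* An element $f\notin\mathcal A_0$ has first exponents $p(1)<p(2)<\cdots$, indexed by the ordinary integers. A *tail* of $f$ is $f$ minus finitely many initial terms. Its *cut* $I(f)$ is the set of $p$ with $p\le p(l)$ for some $l$. Equivalently, $p\in I(f)$ when $f$ has only finitely many exponents that are at most $p$. Put $I(0)=\mathbf R^2$.

Cuts are totally ordered by inclusion, and $I(f+f')\supseteq I(f)\cap I(f')$. Hence the sets $\{f:I(f)\supseteq I\}$ form a flag of subspaces in the span of the $F^+_{g_k}$. Splitting the flag decomposes this span into *blocks*. All nonzero elements of a block have the same cut, and different blocks have different cuts. Do the same for the $F^-_{h_k}$. Let $f=(f_k)$ list bases of all the blocks. It suffices to prove that the $f_k$ are algebraically independent.

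Choose a point $\pi_B$ in the cut of each block $B$. The associated *box* consists of the vectors $\tau$ over $\mathcal A$ with $\operatorname{val}\tau_k\ge\pi_B$ whenever $f_k\in B$. It contains every vector of sufficiently late tails. A box is preserved by scalar multiplication and by changes of basis within blocks, and a finite intersection of boxes is a box.

We prove the following by induction on the degree.

*Claim. For every nonzero polynomial $P$ over $\mathcal A_0$, we have $P(f)\ne0$, and $P(f-\tau)$ has the same leading term as $P(f)$ for all $\tau$ in some box.*

*Step 2: linearization.* Degree zero is trivial. In positive degree, the claim holds for every nonzero directional derivative of $P$. A finite-dimensional $\mathbf C$-subspace of $\mathcal A$ has a basis with distinct valuations. We may therefore change basis so that, within each block, the nonzero derivatives $\partial_kP$ have distinct values
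$$
\gamma_k=\operatorname{val}\partial_kP(f).
$$
Ignore the other variables, on which $P$ does not depend. We have
$$
P(f-\tau)=P(f)-\sum_k\tau_kR_k,\qquad R_k=\int_0^1\partial_kP(f-s\tau)\,ds.\tag{10}
$$
The integrand is a polynomial in $s$. Its integral is a rational combination of finitely many of its values, with weights summing to one. By induction, $\operatorname{val}R_k=\gamma_k$ for all $k$ and all $\tau$ in some box.

Call the points $\gamma_k+p_k(l)$ the *weights* of $k$. If every $k$ has a weight exceeding $\operatorname{val}P(f)$, then $P(f)\ne0$, and (10) proves the claim on a smaller box.

*Step 3: the remaining case is impossible.* Suppose that some $k$ has all its weights below $\operatorname{val}P(f)$. Let $J$ be the set of indices for which $\gamma_k+I(f_k)$ is smallest. The weights of these indices all lie below $\operatorname{val}P(f)$. Their sequences are mutually cofinal, so their union is an increasing sequence $\xi_1<\xi_2<\cdots$.

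Only finitely many weights belong to two different indices. Indeed, the weights of $k$ lie on the parabola $\gamma_k\pm\{(t,t^2)\}$, and distinct parabolas meet at most twice. If two of these parabolas coincide, the indices have the same sign and the same $\gamma_k$. They then belong to different blocks. Their cuts differ, so they cannot both lie in $J$.

For each $k\notin J$, fix a tail $\tau_k$ that satisfies the box condition and whose first weight exceeds every $\xi_l$. For $k\in J$, let $\tau_k$ be $f_k$ minus its terms of weight less than $\xi_l$. For large $l$, the vector $\tau$ lies in the box. Exactly one summand in (10) then has valuation $\xi_l$, and all the others have larger valuation. Hence $\operatorname{val}P(f-\tau)=\xi_l$.

On the other hand, each $f_k-\tau_k$ is a finite sum. Expanding $P(f-\tau)$ shows that each of its exponents is an element of a fixed finite set plus at most $\deg P$ weights less than $\xi_l$. This holds for all large $l$, contradicting Lemma 1. ∎

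### C. From Independence to the Variance Bound

We recall the standard properties of Kähler differentials [15], [16]. For a field $\mathcal F$ of characteristic zero over a field of constants, they form an $\mathcal F$-vector space $\Omega$ spanned by symbols $df$. Elements are algebraically independent over an intermediate field $E$ exactly when their differentials are linearly independent modulo the span of $dE$. A derivation $\partial$ that kills the constants acts on $\Omega$ by
$$
L(f\,dg)=(\partial f)\,dg+f\,d(\partial g).
$$

Suppose that $C(S)$ does not exist. Choose exact formulas of size $S$, on discs $U_i$, each having more than $i$ coefficients $\beta_n\not\equiv0$. We may assume that $\theta$ and the shape of the system do not depend on $i$.

Let $\mathcal F\supset\mathcal A$ be the ultraproduct of the fraction fields of complex-valued real-analytic functions on $U_i$. Take differentials over $\mathbf C$, and let $\partial=(j2\pi)^{-1}\partial/\partial\nu$. Absorbing $a$ into the windows, the noiseless statistics are $Y_k=F^+_{g_k}$ and $\bar Y_k=F^-_{\bar g_k}$.

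Call a form *torsion* if its iterates under $L$ span a finite-dimensional space. The torsion forms are a subspace, and it contains $d\theta$. For an equation $v_i=\varphi(u)$, put
$$
\omega_r=d\big(\varphi^{(r)}(u)\big)-\varphi^{(r+1)}(u)\,du .
$$
Then $L\omega_r=(\partial u)\,\omega_{r+1}$. The differential equation places $u$ and all the $\varphi^{(r)}(u)$ in one finitely generated extension of $\mathbf C$. Hence $\omega_0$ is torsion.

Apply $d$ to the equations of the formula and invert the Jacobian. Since $v_1=\theta$, the form
$$
\omega=\sum_k\big(b_k\,dY_k+b_k'\,d\bar Y_k\big)
$$
is torsion, where $b_k=\partial v_1/\partial Y_k$ and $b_k'=\partial v_1/\partial\bar Y_k$ are the implicit derivatives.

Let $\Omega_0$ be the span of $d\mathcal A_0$, which is stable under $L$. By Lemma 2, the map
$$
\mathcal F\otimes_{\mathbf C}(\mathcal W/\mathcal W_0)^2\to\Omega/\Omega_0,\qquad (g,h)\mapsto dF_g^++dF_h^-,
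$$
is injective. On its domain, $L$ acts as $\partial\otimes1+1\otimes\operatorname{diag}(t,-t)$, where $t$ multiplies a window by $t_n$.

A nonzero polynomial has finitely many roots, so $\mathcal W/\mathcal W_0$ is a torsion-free $\mathbf C[t]$-module. The submodule generated by the $g_k$ and $\bar g_k$ is therefore free. In a basis, $\omega$ is represented by a vector of polynomials in $t$ over $\mathcal F$. The operator $L$ raises the degree of a nonzero vector by exactly one, so its iterates are linearly independent. Since $\omega$ is torsion, the vector is zero.

Thus $\sum_kb_kg_k$ and $\sum_kb_k'\bar g_k$ are finite combinations of windows in $\mathcal W_0$. For almost all $i$, both vanish outside a set of indices of bounded size. The $\beta_n$ vanish there too, a contradiction. Hence $C=C(S)$ exists.

Finally, differentiating the exactness identity gives $1=\operatorname{Re}\sum_n\beta_n\,\partial_\theta y(t_n)$. By the Cauchy–Schwarz inequality, the linear term of (3) has variance
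$$
\frac{\sigma^2}2\sum_n|\beta_n|^2\ge\frac{\sigma^2}{2C\max_n|\partial_\theta y(t_n)|^2}.
$$
We have $|\partial_\nu y(t_n)|\le\pi|a|(N-1)/N$ and $|\partial_\mu y(t_n)|\le\pi|a|(N-1)^2/(4N^2)$. Dividing by (2) gives at least $N/(3C)$ for $\nu$ and $4N/(45C)$ for $\mu$. Fatou's lemma yields (7). ∎

## Appendix B: Proof of Theorem 2

### A. Stencils with an Inverse

Put $\nu_k'=\nu-\nu_k$, $\mu_k'=\mu-\mu_k$ and $y_\pm=y(\pm\frac12)$. For $0\le r\le m_k-2$, integration by parts gives
$$
rY_{k,r-1}+j2\pi(\nu_k'Y_{k,r}+\mu_k'Y_{k,r+1})=B_{k,r},\tag{11}
$$
where the first term is absent for $r=0$ and
$$
B_{k,r}=2^{-r}e^{-j\pi\mu_k/4}\big[e^{-j\pi\nu_k}y_+-(-1)^re^{j\pi\nu_k}y_-\big].
$$
These are $M$ nonzero linear forms in $(y_+,y_-)$. The forms $B_{k,0}$ and $B_{k,1}$ are independent, while $B_{k,0}$ and $B_{l,0}$ are dependent exactly when $\nu_k-\nu_l\in\mathbb Z$. So the hypothesis of (i) says precisely that the $B_{k,r}$ are linearly dependent.

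Given a dependence $\sum\alpha_{k,r}B_{k,r}=0$, the nonzero function $g=\sum\alpha_{k,r}t^r\chi_k$ vanishes at $\pm\frac12$. The quantities
$$
b=\int gy,\qquad c=\int tgy,\qquad h=-\frac1{j2\pi}\int g'y
$$
are fixed linear combinations of the samples, and (5) reads $h=\nu b+\mu c$. Therefore
$$
\nu=\frac{\operatorname{Im}(h\bar c)}{\operatorname{Im}(b\bar c)},\qquad
\mu=\frac{\operatorname{Im}(h\bar b)}{\operatorname{Im}(c\bar b)}.
$$
The denominators are constant multiples of the analytic function $\partial_\nu|b|^2$. It is not identically zero, because $b$ is a nonzero Fourier transform in $\nu$ that tends to zero at infinity. This proves (i).

### B. A Transcendence Inequality

Let $\mathcal F$ now be the fraction field of complex-valued real-analytic functions on a ball with $d_0$ real coordinates. We shrink the ball whenever necessary. Write $\operatorname{td}$ for transcendence degree. In place of $\operatorname{erf}$ we use the equivalent function $\Phi(z)=\int_0^ze^{s^2}ds$. Two classical facts are needed.

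- [16, Prop. 4] If constants $c_i$ are $\mathbb Q$-linearly independent and $\sum c_i\,dv_i/v_i+dv=0$ in $\Omega$, then $v$ and all the $v_i$ are constant.
- (Liouville; see [16], [18]) $\Phi$ is not elementary. In particular, $\Phi(z)$ is transcendental over $\mathbb C(z,e^{z^2})$.

**Lemma 3.** *Let $u_1,\dots,u_m$ be $\mathbb Q$-linearly independent modulo $\mathbb C$. Let $z_1,\dots,z_n$ be nonconstant, with distinct squares lying in $\mathbb C+\sum_i\mathbb Qu_i$. Then the coordinates and the $u_i,e^{u_i},z_k,\Phi(z_k)$ generate a field of transcendence degree at least $d_0+m+n$ over $\mathbb C$.*

*Proof:* Define
$$
\omega(u)=du-e^{-u}d(e^u),\qquad
\psi(z)=d(\Phi(z))-e^{z^2}dz+\Phi(z)\,\omega(z^2).
$$
The map $\omega$ is $\mathbb Q$-linear and vanishes on constants. For each coordinate derivation $\partial$, direct calculation gives
$$
L\omega(u)=0,\qquad L\big(d(\Phi(z))-e^{z^2}dz\big)=-\partial(\Phi(z))\,\omega(z^2),
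$$
and hence $L\psi(z)=0$. Forms killed by every $L$ are dependent over $\mathcal F$ only if they are dependent over $\mathbb C$. To see this, apply each $L$ to a shortest relation with one coefficient equal to one.

The map sending $df$ to the gradient of $f$ kills the $\omega(u_i)$ and $\psi(z_k)$, and it sends the coordinate differentials to independent vectors. It therefore suffices to show that these $m+n$ forms are independent over $\mathbb C$. For the $\omega(u_i)$ alone, expand the coefficients of a relation in a $\mathbb Q$-basis and use [16, Prop. 4].

Otherwise, choose a relation
$$
\sum_kc_k\psi(z_k)\in\sum_i\mathbb C\,\omega(u_i)
$$
with the fewest nonzero $c_k$, and keep only those indices, numbered from one. Exterior differentiation gives $d\omega(u)=0$ and $d\psi(z)=\psi(z)\wedge\omega(z^2)$. Thus
$$
\sum_kc_k\,\psi(z_k)\wedge\omega(z_k^2)=0.\tag{12}
$$
Write $\omega(z_k^2)=\sum_ir_{ki}\omega(u_i)$ with rational $r_{ki}$. Contract (12) with a linear functional equal to one on $\omega(u_i)$ and zero on the other $\omega(u_l)$. This shows that $\sum_kc_kr_{ki}\psi(z_k)$ lies in the $\mathcal F$-span of the $\omega(u_l)$, and hence in their $\mathbb C$-span. By minimality, $r_{ki}$ does not depend on $k$.

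Consequently $z_k^2=s+b_k$, where $s=z_1^2$ and the constants $b_k$ are distinct. Now (12) says that $\sum_kc_k\psi(z_k)$ is a multiple of $\omega(s)$. It follows that
$$
H(s)=\sum_kc_k\Phi\big(\sqrt{s+b_k}\big)
$$
is algebraic over $\mathbb C(s,e^s)$. Since $s$ is nonconstant, this holds with $s$ an independent complex variable.

Continuation around $s=0$ changes the sign of the first summand only, and preserves the algebraic equation. Subtracting the two branches makes $\Phi(\sqrt s)$ algebraic over $\mathbb C(s,e^s)$. This contradicts Liouville's theorem. ∎

### C. Quantities That Are Not Algebraic in the Samples

Assume from now on that the $B_{k,r}$ are linearly independent, so that $M\le2$. Use the four coordinates $a,\bar a,\nu,\mu$. Let $E_0$ be the field generated over $\mathbb C$ by the samples and their conjugates. Put
$$
s_k=\sqrt{j\pi\mu_k'},\qquad q_k=j\pi\nu_k'^2/\mu_k',\qquad z_k^\pm=s_k\big(\nu_k'/\mu_k'\pm\tfrac12\big).
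$$
Completing the square gives
$$
Y_{k,0}=a\,s_k^{-1}e^{-q_k}\big[\Phi(z_k^+)-\Phi(z_k^-)\big].\tag{13}
$$
Let $\mathcal Z^*$ consist of the $z_k^\pm$ and their conjugates. We have $(z_k^\pm)^2=q_k\pm j\pi\nu_k'+j\pi\mu_k'/4$, and conjugation negates these squares. Their polar parts and the terms $\pm j\pi\nu_k'$ show that all $4K$ squares are distinct.

Let $\Lambda^*$ be the $\mathbb Q$-span of $j\pi\nu,j\pi\mu,q_1,\dots,q_K$, taken modulo constants. Let $F$ be generated by the coordinates, the $s_k$, and the $e^u$ with $u\in\Lambda^*$. Put $E^*=F(\Phi(z):z\in\mathcal Z^*)$.

By Lemma 3, the coordinates, the exponentials of a basis of $\Lambda^*$, and the $\Phi(z)$ form a transcendence basis of $E^*$. Thus
$$
\operatorname{td}E^*=4+n^*,\qquad n^*=\dim\Lambda^*+4K.
$$
By (11) and (13), $E_0\subset E^*$.

**Lemma 4.** *The following are transcendental over $E_0$: every nonconstant $f\in\mathbb C(\nu,\mu)$; every $f=e^u$ with $u\in\Lambda^*$ nonconstant; and every $\Phi(z)$ with $z\in\mathcal Z^*$.*

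*Proof:* By (11), the samples are an invertible linear transform, over $\mathbb C(\nu,\mu)$, of the $Y_{k,0}$ and $B_{k,r}$. The $B_{k,r}$ and their conjugates lie in $F$. By (13), the $Y_{k,0}$ and $\bar Y_{k,0}$ are algebraically independent over $F$. They involve only differences of the $\Phi(z)$, so each single $\Phi(z)$ is transcendental over $FE_0$.

Suppose that $f$, of either of the first two kinds, is algebraic over $E_0$. Then the samples and their conjugates satisfy a nonzero polynomial $P$ over $\mathbb C(f)$. All their relations over $F_1=\mathbb C(\nu,\mu,f)$ come from relations among the $B_{k,r}$ and $\bar B_{k,r}$. If $M\le1$ there are none, because of the independent factors $a$ and $\bar a$.

So $M=2$, and (11) expresses $y_\pm$ as linear forms in the samples, with coefficients affine in $(\nu,\mu)$. Relabel so that node 1 is triple, or nodes 1 and 2 are double. Put $W=y_+/y_-=e^{j2\pi\nu}$.

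*Case 1: $W$ is transcendental over $F_1$.* This includes every $f\in\mathbb C(\nu,\mu)$. The relations over $F_1$ are generated by
$$
Q=y_+\bar y_+-y_-\bar y_- ,
$$
a quadratic form of rank four in the samples and their conjugates. It divides $P$, so it is proportional to a form with coefficients algebraic over $\mathbb C(f)$. Its null space, given by $B_{k,r}=\bar B_{k,r}=0$, is therefore defined over the algebraic closure of $\mathbb C(f)$.

On this null space, (11) gives $Y_{k,1}=\kappa_kY_{k,0}$, where $\kappa_k=-\nu_k'/\mu_k'$. At a triple node it also gives
$$
Y_{1,2}=\big(\kappa_1^2-(j2\pi\mu_1')^{-1}\big)Y_{1,0}.
$$
Hence either $(\kappa_1,\kappa_2)$ or $(\kappa_1,\mu)$ is algebraic over $\mathbb C(f)$. Each pair generates $\mathbb C(\nu,\mu)$, which has transcendence degree two. This is a contradiction.

*Case 2: $W$ is algebraic over $F_1$.* By Lemma 3, $u$ is a rational multiple of $j\pi\nu$ modulo constants. So $W$ is algebraic over $E_0$. Write
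$$
\ell=y_+-Wy_-=\ell_0+\nu\ell_1+\mu\ell_2,
$$
where the $\ell_i$ are linear forms in the samples over $\mathbb C(W)$. The form $\ell$ is a combination of the two $B_{k,r}$. Its coefficients $\alpha_1,\alpha_2$ are both nonzero, because $W$ is nonconstant.

For a triple node, the $\ell_i$ have the same span as
$$
Y_{1,0},\qquad\alpha_1Y_{1,0}+\alpha_2Y_{1,1},\qquad\alpha_1Y_{1,1}+\alpha_2Y_{1,2}.
$$
For two double nodes, they have the same span as
$$
\alpha_1Y_{1,0}+\alpha_2Y_{2,0},\qquad\alpha_1Y_{1,1}+\alpha_2Y_{2,1},\qquad(\nu_2-\nu_1)Y_{2,0}+(\mu_2-\mu_1)Y_{2,1}.
$$
Both lists are independent, so $\ell_1$ and $\ell_2$ remain independent on the hyperplane $\ell=0$.

The relations over $\mathbb C(\nu,\mu,W)$ are generated by $\ell$ and $\bar\ell$. Hence $\ell_1\bar\ell_2-\ell_2\bar\ell_1$ is nonzero at the samples. Solving $\ell=\bar\ell=0$ gives $\nu\in E_0(W)$. Then $\nu$ is algebraic over $E_0$, contrary to Case 1. ∎

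### D. Exclusion of Explicit Expressions

An explicit expression is algebraic over the last field of a tower $E_0\subset E_1\subset\cdots$ with steps of two types:

- adjoin $u,e^u$, one of which is algebraic over the previous field;
- adjoin $z,e^{z^2},\Phi(z)$, where $z$ or $\Phi(z)$ is algebraic over the previous field.

Conjugation is handled by following each step with its conjugate step.

Let $\Lambda_l$ be the $\mathbb Q$-span, modulo constants, of the exponents $u$ and $z^2$ in the first $l$ steps. Let $\mathcal Z_l$ be the set of their nonconstant arguments $z$. Arguments are always counted up to sign. Put $n_l=\dim\Lambda_l+|\mathcal Z_l|$.

A step raises the transcendence degree by at most the increase in $n_l$. Indeed, if its exponent lies in $\Lambda_{l-1}$, only $\Phi(z)$ can be new, and only if $z\notin\mathcal Z_{l-1}$. Otherwise $n_l$ increases by one for the first type and by two for the second. Hence $\operatorname{td}(E_l/E_0)\le n_l$.

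Suppose that $\Lambda_l\cap\Lambda^*=0$. Then $\mathcal Z_l$ and $\mathcal Z^*$ are disjoint, and Lemma 3 gives $\operatorname{td}(E_lE^*/E^*)\ge n_l$. Therefore
$$
\operatorname{td}(E_lE^*/E^*)=\operatorname{td}(E_l/E_0)=n_l.\tag{14}
$$
So $E_l$ and $E^*$ are algebraically independent over $E_0$. In particular, the elements listed in Lemma 4 remain transcendental over $E_l$. Part (ii) follows once we show that $\Lambda_l\cap\Lambda^*=0$ for every $l$.

Let $l$ be the first failure. The exponent of step $l$ is $u^*+u'$, with $u^*\in\Lambda^*$ nonconstant and $u'\in\Lambda_{l-1}$. If the step starts from $u$, $e^u$ or $z$, then $u^*$ or $e^{u^*}$ is algebraic over $E_{l-1}$. We have just excluded this.

So the step starts from $\Phi(z)$. The same exclusion gives $z\notin\mathcal Z^*$, and $z\notin\mathcal Z_{l-1}$ because $\Lambda_l\ne\Lambda_{l-1}$. Both $z$ and $\Phi(z)$ are algebraic over $E_{l-1}E^*$. Lemma 3, with this extra argument, gives
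$$
\operatorname{td}(E_{l-1}E^*)\ge4+n^*+n_{l-1}+1,
$$
contradicting (14) for $l-1$. This proves (ii). ∎

*Proof of Remark 2:* Use the three coordinates $a,\bar a,\mu$. Take $\Lambda^*=\mathbb Q\,j\pi\mu$, and let $\mathcal Z^*$ consist of the $z_k=s_k/2$ and their conjugates. Now $Y_{k,0}=a\Phi(z_k)/z_k$. By Lemma 3, these samples and their conjugates are algebraically independent over $F$. Thus every nonconstant element of $F$ is transcendental over $E_0$, and so are $\Phi(z_k)=Y_{k,0}\,z_k/a$ and its conjugate. This is the conclusion of Lemma 4. The tower argument then applies with three coordinates in place of four. ∎

## Appendix C: Proof of Theorem 3

(i) By (5), the residual solves (6). Put $g(t)=\frac14-t^2$. Symmetrizing the determinant gives
$$
G_0G_2-G_1^2=\frac{a^2}{720}\,\mathbb E\Big[\cos\big(2\pi\delta_\nu(t+s)\big)\,e^{j\pi\delta_\mu(t^2+s^2)}\Big],
$$
where $(t,s)$ has density $360\,g(t)g(s)(t-s)^2$ on $[-\frac12,\frac12]^2$. The density $6g$ has second moment $1/20$ and fourth moment $3/560$. Hence $\mathbb E(t+s)^2=2/35$.

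Use $\cos\alpha\cos\beta\ge1-(\alpha^2+\beta^2)/2$ and $t^2+s^2\le\frac12$. On $\mathcal D$, the real part of the expectation is then at least
$$
1-\frac{4\pi^2}{35}\delta_\nu^2-\frac{\pi^2}8\delta_\mu^2>0.14 .
$$
The matrix is therefore invertible.

(ii) Put $\varepsilon=(N\rho)^{-1/2}$. At residual $\delta\in\mathcal D$, the midpoint rule gives
$$
Z_r/a=I_r(\delta)+V_r(\delta)+O(N^{-2}),
$$
where $I_r(\delta)$ is the noiseless large-$N$ moment at unit amplitude and
$$
V_r(\delta)=\frac1N\sum_nt_n^r\,\frac{w[n]}{y(t_n)}\,e^{j2\pi(\delta_\nu t_n+\delta_\mu t_n^2/2)} .
$$
Let $R=\max_{r\le6}\sup_{\delta\in\mathcal D}|V_r(\delta)|$. Expanding the exponential in powers of $t_n$ gives $R\le\sum_kc_k|V_k(0)|$, with summable absolute constants $c_k$. Each $V_k(0)$ is Gaussian with variance at most $\varepsilon^2$, so $\|R\|_{L^4}=O(\varepsilon)$. Differentiation in $\delta$ also gives $V_r(\delta)-V_r(0)=O(R|\delta|)$ for $r\le4$.

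Let $\Psi$ map the five moments to $\operatorname{Re}\hat\delta$. It is invariant under complex scaling. By (i), it has bounded first and second derivatives on a fixed neighborhood of the compact set $I(\mathcal D)$, and $\Psi(I(\delta))=\delta$.

Suppose that $R+N^{-2}$ is below a suitable absolute constant. Then clipping is inactive, and the first pass leaves a residual $\delta'=O(R+N^{-2})$, whatever the starting point. The error after the second pass is
$$
\Psi\big(I(\delta')+V(\delta')+O(N^{-2})\big)-\delta'
=D\Psi(I(0))\,V(0)+O(R^2+N^{-2}).\tag{15}
$$
If $R+N^{-2}$ exceeds that constant, the error still has the form on the right of (15), because clipping bounds it and the linear term is $O(R)$.

At $\delta=0$, the normalized matrix in (6) is $\operatorname{diag}(1/6,1/120)$ and the right-hand side vanishes. The linear term in (15) is therefore
$$
\Big(\frac6\pi\operatorname{Im}V_1(0),\quad\frac{180}\pi\operatorname{Im}\big[V_2(0)-V_0(0)/12\big]\Big).
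$$
Its two variances are $3/(2\pi^2N\rho)$ and $90/(\pi^2N\rho)$, up to factors $1+O(N^{-2})$. They agree with (2) to the same accuracy. The remainder in (15) has $L^2$ norm $O(\varepsilon^2+N^{-2})$. Dividing by $\sqrt{\mathrm{CRB}_\theta}\asymp\varepsilon$ gives (8). ∎

## References

[1] B. G. Quinn, "Estimating frequency by interpolation using Fourier coefficients," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[2] M. Bertocco, C. Offelli, and D. Petri, "Analysis of damped sinusoidal signals via a frequency-domain interpolation algorithm," *IEEE Trans. Instrum. Meas.*, vol. 43, 1994.

[3] E. Aboutanios and B. Mulgrew, "Iterative frequency estimation by interpolation on Fourier coefficients," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[4] M. Wei, J. Li, Y. Wang, H. Chen, L. Gao, and H. Liu, "Deterministic DTFT interpolation for joint frequency and chirp-rate estimation: Cell-uniform efficiency and threshold analysis," arXiv:2608.01756, 2026.

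[5] P. M. Djurić and S. M. Kay, "Parameter estimation of chirp signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[6] M. Abe and J. O. Smith III, "Design criteria for the quadratically interpolated FFT method (III): Bias due to amplitude and frequency modulation," Stanford Univ., Tech. Rep. STAN-M-116, 2004.

[7] A. S. Master and Y.-W. Liu, "Nonstationary sinusoidal modeling with efficient estimation of linear frequency chirp parameters," in *Proc. ICASSP*, 2003.

[8] F. Auger and P. Flandrin, "Improving the readability of time-frequency and time-scale representations by the reassignment method," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[9] M. Betser, "Sinusoidal polynomial parameter estimation using the distribution derivative," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[10] M. Caetano, "Parameter estimation of frequency-modulated sinusoids with the distribution derivative method," in *Proc. DAFx*, 2024.

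[11] A. Rasooli, "Compressed single-tone frequency estimation with unknown complex gain: Singular rates and global identifiability," arXiv:2608.30623, 2026.

[12] C. Fuchs, V. Mantova, and U. Zannier, "On fewnomials, integral points, and a toric version of Bertini's theorem," *J. Amer. Math. Soc.*, vol. 31, 2018.

[13] A. Ostrowski, "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Math. Z.*, vol. 8, 1920.

[14] I. Kaplansky, "Maximal fields with valuations," *Duke Math. J.*, vol. 9, 1942.

[15] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[16] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, vol. 65, 1976.

[17] R. H. Risch, "Algebraic properties of the elementary functions of analysis," *Amer. J. Math.*, vol. 101, 1979.

[18] R. Jaoui and J. Kirby, "Integration in finite terms and exponentially algebraic functions," arXiv:2510.26248, 2025.

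[19] S. Peleg and B. Porat, "The Cramér–Rao lower bound for signals with constant amplitude and polynomial phase," *IEEE Trans. Signal Process.*, vol. 39, 1991.
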